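# Polynomial Time and Oracle Efficient Bayesian Covariance Estimation from High Frequency Data with Rare Jumps of Known Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous trading, microstructure noise and jumps fit together in a switching state space model, but the posterior of the covariance matrix is then a mixture with exponentially many components. We study this posterior for $N$ assets and $T$ time steps. First we show that jumps cost almost nothing. For every bounded function of the covariance, the Bayes risk is at most $1+\eta$ times the risk with all jumps removed from the data, plus an inverse polynomial remainder, where $\eta$ is an explicit small quantity. Second, for normal jumps, an annealed Gibbs sampler draws from the joint posterior of the covariance, the noise variances and the jumps in polynomial time.

Both results are averages over the prior and the data. They assume exogenous trade times, independent jumps of known law at trade times, and a log-concave prior on a set of positive definite matrices. When the eigenvalue bounds and the gaps between trades are of constant order, they require a jump probability below an inverse power of $\log T$, and $T\ge N^2$ times a power of $\log T$. Truncated inverse Wishart priors with $O(N)$ degrees of freedom are covered with $N^3$ in place of $N^2$.

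## 1 Introduction

A portfolio rule such as the minimum variance rule $w\propto\Gamma^{-1}\mathbf 1$ takes the covariance matrix $\Gamma$ of returns as its input, and inherits the error made in estimating it. Intraday prices supply far more samples than daily prices. However, the assets trade at different times, the recorded prices are noisy, and a few jumps can dominate a sample covariance.

State space methods treat the first two difficulties by regarding the efficient price as latent. Corsi, Peluso and Audrino [7] fit such a model by Kalman smoothing and EM, and Peluso, Corsi and Mira [21] give a Bayesian version. Jumps can be removed by thresholding, as in the work of Koike [14] for a fixed number of assets. Ho and Xin [11] instead put the jumps into the model, with a spike and slab prior. They propose two ECM algorithms and a Gibbs sampler. They prove that limit points of the ECM iterations are stationary, and their simulations show errors close to those for data without jumps.

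Two questions remain. The first is how much accuracy is lost by not knowing the jumps. The second is whether the posterior can be computed at all when $N$ is large, since it has one component for each possible set of jumps. Inference in general switching models is NP-hard [17], and approximations are commonly used [10].

The closest computational guarantees concern sparse regression. Yang, Wainwright and Jordan [24] prove rapid mixing under a condition on the signal strength. Montanari and Wu [20] treat random designs with enough observations per coefficient, and leave the sampling of hyperparameters open. Kumar, Sarkar, Tian and Zhu [15, 16] allow any signal strength for nearly isometric or random designs. In these works the noise is white. Ascolani and Zanella [2] analyze Gibbs samplers with a fixed number of global parameters and conditionally independent latent variables. In our problem the noise is strongly correlated, and its covariance has about $N^2/2$ unknown entries.

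In this paper we answer both questions on average over the prior, when the jumps are rare and of known law and $T$ is large compared with $N^2$. The precise conditions are (A1)–(A5) and $\eta\le1$ below. They allow $NT/\mathrm{polylog}(NT)$ jumps, and they do not require the jumps to be detectable. They impose no sparsity or incoherence on $\Gamma$.

The proofs compare two independent draws from the posterior. We condition on the average of the two covariance matrices and on the unordered pair of jumps at each trade. What remains is an Ising model, which decides which draw owns which jump, coupled to the difference of the two covariances. We show that this coupling is weak and that the difference has a strongly log-concave law.

Several tools are borrowed. Exchanging parts of two configurations goes back at least to Jerrum and Sinclair [13], and Galanis and Štefankovič [9] use it to prove weak Poincaré inequalities for spin systems. Annealing under such inequalities is due to Huang, Mohanty, Rajaraman and Wu [12]. The fact that a posterior draw behaves like the truth is used for sampling in [15].

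Section 2 gives the model, Section 3 the algorithm and Section 4 the results. Section 5 concludes. The proofs are in the appendices.

## 2 High Frequency Return Modeling

We use the model of [11] with a known drift, which we subtract. For $1\le i\le N$ and $1\le t\le T$,
$$X_i(t)=X_i(t-1)+V_i(t)+J_i(t),\qquad Y_i(t)=X_i(t)+W_i(t).$$
The price $Y_i(t)$ is observed only when asset $i$ trades. We assume the following.

- **(A1)** Given the parameters, the variables $V(t)\sim\mathcal N(0,\Gamma)$, $W_i(t)\sim\mathcal N(0,\sigma_i^2)$ and $J_i(t)$ are independent. Initial prices have a flat prior, so only price changes are informative.
- **(A2)** Trade times are nonrandom. Each asset trades at least once in any $\ell$ consecutive steps.
- **(A3)** As in [11, Section 5.2], an asset jumps only when it trades. The law of each $J_i(t)$ is known, and $\Pr(J_i(t)\ne0)\le\varepsilon$.

### 2.1 Prior Distribution of Parameters

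The unknown parameter is $\Phi=(\Gamma,\sigma_1^2,\dots,\sigma_N^2)$. It has dimension $p=N(N+3)/2$, and we use the norm $|\Phi|^2=\|\Gamma\|_F^2+\sum_i\sigma_i^4$. Fix $\kappa,\Lambda\ge1$.

- **(A4)** The prior has density $e^{-\mathcal V}$, with $\mathcal V$ convex, on a convex body $\mathcal P$. On $\mathcal P$,
$$\kappa^{-1}I\preceq\Gamma\preceq\Lambda I,\qquad \sigma_i^2\ge0,\qquad \Gamma_{ii}+2\sigma_i^2\le1 .$$

The last inequality fixes the units. For an accuracy $\delta\in(0,1)$, put $Q=10NT\kappa\Lambda/\delta$. The next assumption is needed only for computation.

- **(A5)** Nonzero jumps are centered normal, with variances at most $e^{NT}$. The set $\mathcal P$ has a membership test and contains a known ball of radius $1/Q$. The function $\mathcal V$ can be evaluated up to a constant, and varies by at most $Q$ on $\mathcal P$.

These evaluations, real arithmetic, standard functions and standard random draws each count as one operation.

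### 2.2 Representation by Trade to Trade Returns

Let $a=1,\dots,n$ index the intervals $I_a=(t',t]$ between consecutive trades of an asset, and let $\ell_a=t-t'$. Divide the observed return over $I_a$ by $\sqrt{\ell_a}$. This gives
$$y=j+g,\qquad g\sim\mathcal N(0,C). \tag{1}$$
The scaled jumps $j_a$ are independent of each other and of $(C,g)$. The vector $g$ is what would have been observed without jumps. If $a$ belongs to asset $i$ and $a'$ to asset $k$, then
$$C_{aa'}=\frac{\Gamma_{ik}|I_a\cap I_{a'}|+\sigma_i^2\left(2\cdot1_{a=a'}-1_{a,a'\text{ adjacent},\,i=k}\right)}{\sqrt{\ell_a\ell_{a'}}}.$$

The map $\Phi\mapsto C$ is linear. Let $\mathcal H$ be its range and $\mathcal C$ the image of $\mathcal P$. Appendix A shows that, for $T\ge6\ell$, the map is injective and
$$C_{aa}\le1,\qquad \kappa^{-1}I\preceq C\preceq3\Lambda I,\qquad \|H\|\le\alpha\|H\|_F\quad(C\in\mathcal C,\ H\in\mathcal H), \tag{2}$$
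where $\alpha^2=450\ell^3/T$. We write $K=C^{-1}$, and $\varphi_C$ for the $\mathcal N(0,C)$ density.

## 3 Annealed Gibbs Sampling Approach

Let $c_1$ be a large absolute constant, and set
$$L=c_1\log Q,\qquad \gamma=\frac1{600\kappa L^3},\qquad \theta=\frac{\gamma^3}{3000L^2},\qquad b=\left\lceil\frac{L}{\log(1/\theta)}\right\rceil .$$

### 3.1 Noise Schedule

We add artificial noise to the data and then remove it slowly. Put $h=(90\kappa nL)^{-2}$ and $s_k=(1+h)^k-1$. Let $k_*$ be the first $k$ with $s_k\ge e^{NT+L+1}$. Then $k_*=O(Q^3L^3)$.

**Algorithm 1 (Annealing).** The inputs are a Gibbs kernel for each level and a number $t_0$.

1. Set $y_0=y$ and $y_{k+1}=y_k+\sqrt{s_{k+1}-s_k}\,w_k$, with independent $w_k\sim\mathcal N(0,I)$.
2. Draw the unknowns from their prior.
3. For $k=k_*-1,\dots,0$, run $\lceil t_0L\rceil$ steps of the kernel for $\pi_k$, the posterior given $y_k$.

The vector $y_k/\sqrt{1+s_k}$ again follows (1), with rescaled jumps and covariance $(C+s_kI)/(1+s_k)$. This covariance satisfies (2), and it has a log-concave prior on a translate of $\mathcal H$. It is therefore enough to describe and analyze the kernels for a model of the form (1)–(2).

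### 3.2 Sampling the Jumps

Suppose that $C$ is known. Join $a$ and $a'$ when $|K_{aa'}|>\kappa\theta$. Let $\mathcal B$ be the family of connected sets with at most $b$ vertices.

**Algorithm 2 (Jumps given the covariance).** Run Algorithm 1 with $t_0=4|\mathcal B|$. In each step, choose $B\in\mathcal B$ uniformly and redraw $j_B$ from its conditional law. This law is an explicit mixture of at most $2^b$ normal laws.

### 3.3 Sampling the Covariance

We need a pilot estimate. Let $c(x)$ be $x$ clipped to $[-2\sqrt L,2\sqrt L]$, and let $P_af(x)=\mathbb Ef(x+j_a)$. In the supremum norm $\|I-P_a\|\le2\varepsilon$, so $P_a^{-1}=\sum_{k\ge0}(I-P_a)^k$. Define
$$z_a=(P_a^{-1}c)(y_a),\qquad \Psi_{aa}=(P_a^{-1}c^2)(y_a),\qquad \Psi_{aa'}=z_az_{a'}\quad(a\ne a').$$
Let $\hat C$ be the Frobenius projection of $\Psi$ onto the affine hull of $\mathcal C$. Put $r=c_2\Lambda L^2\sqrt p$, with $c_2$ a large absolute constant. Under (A5) the terms of the series are explicit, and $O(L)$ terms give $\hat C$ to within $r/2$. The algorithm uses this approximation.

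**Algorithm 3 (Joint sampler).** Run Algorithm 1 with $t_0=8$. In each step, do one of the following with equal probability.

- Redraw $j$ given $C$, using Algorithm 2.
- Redraw $C$ from the density proportional to $e^{-\mathcal V}\varphi_C(y-j)$ on $\mathcal C\cap\{\|C-\hat C\|_F\le2r\}$. Use the log-concave sampler of (F3) below, stopped at its time bound.

## 4 Accuracy and Running Time

For an absolute constant $A$, define
$$\eta=(\kappa\log Q)^A\,\varepsilon+(\kappa\Lambda\ell\log Q)^A\,\frac N{\sqrt T}. \tag{3}$$
The results below hold once $A$ is large enough. Expectations are over the prior and the data. We write $\operatorname{osc}f=\sup f-\inf f$.

**Theorem 1 (Oracle efficiency).** *Assume (A1)–(A4) and $\eta\le1$. For every bounded measurable function $f(\Phi)$,*
$$\mathbb E\big(f-\mathbb E[f\mid y]\big)^2\le(1+\eta)\,\mathbb E\big(f-\mathbb E[f\mid g]\big)^2+\delta\,(\operatorname{osc}f)^2 .$$

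The expectation on the right is the smallest risk attainable by an oracle that knows every jump. The function $f$ may be an entry of $\Gamma$ or $\Gamma^{-1}$, an eigenvalue, or a weight of the minimum variance portfolio. The jump laws are arbitrary and need no moments.

**Theorem 2 (Polynomial time sampling).** *Assume (A1)–(A5) and $\eta\le1$. Algorithm 3 uses $Q^{O(1)}$ operations, with an absolute exponent. The law $\hat\pi_y$ of its output satisfies*
$$\mathbb E\,\big\|\hat\pi_y-\operatorname{Law}(\Phi,j\mid y)\big\|_{TV}\le\delta .$$

Averaging independent outputs approximates the posterior mean in Theorem 1 to any inverse polynomial accuracy.

The conjugate priors in [11] are not log-concave. They are handled by the following extension.

**Corollary 3.** *In (A4), assume only that $\mathcal V+\frac\mu2|\Phi|^2$ is convex for a known $\mu\ge1$. Multiply the second term of (3) by $\sqrt\mu$. Then Theorem 1 remains true, and Theorem 2 holds for the modified algorithm of Appendix E.*

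An inverse Wishart prior with $O(N)$ degrees of freedom has $\mu=O(N\kappa^2)$ on $\mathcal P$. Inverse gamma priors for the $\sigma_i^2$, with fixed hyperparameters, add a constant to $\mu$.

*Remark.* Suppose $\kappa,\Lambda,\ell$ are bounded and $\delta$ is a fixed negative power of $T$. The condition $\eta\le1$ then holds if $\varepsilon\le(\log T)^{-A'}$ and $T\ge N^2(\log T)^{A'}$, for a suitable $A'$ and large $T$. Pervasive factors make $\Lambda$ of order $N$. This raises the required $T$ to a higher power of $N$, but affects the condition on $\varepsilon$ only through the logarithm.

## 5 Conclusion

Under the assumptions above, the exponential size of the switching model is not an obstacle to covariance estimation. The posterior is almost as informative as it would be without jumps, and it can be sampled in polynomial time.

The results have limits. They are averages over the prior, and not guarantees at each fixed $\Gamma$. The drift and the jump laws are known, whereas [11] also places priors on them. The exponents are large and do not cover the sample sizes simulated there, and the sampler differs from the one used there. It remains open whether a constant jump probability can be allowed, and whether $T$ of order $N$, up to logarithms, is enough.

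---

# APPENDIX

Throughout we assume $\eta\le1$, with $A$ chosen after $c_1$ and $c_2$. In particular $\varepsilon\le\theta^7$, $T\ge6\ell$ and $L\ge10+\log n$. Put $\nu=\alpha\sqrt p\le30\ell^{3/2}N/\sqrt T$. Since $\alpha^2\ge1/n$ and $\nu\le1$, we have $p\le n$.

An event is *rare* if its probability is $O(ne^{-L})$. The notation $O^*(\cdot)$ hides a factor $(\kappa\Lambda L)^{O(1)}$ with an absolute exponent. By the choice of $A$, every $O^*(\nu)$ term below is smaller than any prescribed fixed power of $1/(\kappa\Lambda L)$.

We use four known facts.

- **(F1)** [6] If a density on a convex set is a log-concave function times $e^{-x^TSx/2}$ with $S\succ0$, then $\operatorname{Var}f\le\mathbb E\,\nabla f^TS^{-1}\nabla f$.
- **(F2)** [23] Let $u$ have independent centered coordinates with subgaussian norm at most $s$. With probability at least $1-2e^{-t}$, $|u^TMu-\mathbb Eu^TMu|=O(s^2(\|M\|_F\sqrt t+\|M\|t))$.
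- **(F3)** [1, 19] Let a convex body in $\mathbb R^p$ have a membership test and contain a known ball of radius at least $1/D_0$ times its diameter. Let a log-concave density on it have a computable logarithm, up to a constant, with oscillation at most $D_0$. Then it can be sampled within total variation $1/D_0$ in time polynomial in $p$ and $D_0$.
- **(F4)** [5] In a graph of maximum degree $d$, a vertex lies in at most $(ed)^{k-1}$ connected sets of size $k$.

## A Derivation of Equation (2)

Let $H$ be the image of an arbitrary parameter $\Phi=(G,s)$, where $G$ is symmetric and $s\in\mathbb R^N$. Given $u\in\mathbb R^n$, set $u_i(t)=u_a/\sqrt{\ell_a}$ when $t\in I_a$ and $a$ belongs to asset $i$, and set $u_i(t)=0$ otherwise. Then $\sum_t|u(t)|^2=|u|^2$, and
$$u^THu=\sum_tu(t)^TGu(t)+\text{(noise part)}.$$
The noise part is at most $4|s|_\infty|u|^2$ in absolute value, and it is nonnegative if $s\ge0$. This gives the spectral bounds on $C$, and $\|H\|\le5|\Phi|$. Also $C_{aa}=\Gamma_{ii}+2\sigma_i^2/\ell_a\le1$.

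For $i\ne k$, the overlaps $|I_a\cap I_{a'}|$ are integers whose sum is at least $T-2\ell\ge T/2$. The $(i,k)$ block of $H$ therefore contributes at least $TG_{ik}^2/(2\ell^2)$ to $\|H\|_F^2$.

Asset $i$ has at least $T/(2\ell)$ pairs of consecutive intervals $a,a'$. Each pair satisfies
$$G_{ii}^2+s_i^2\le2H_{aa}^2+9s_i^2\le9\ell^2(H_{aa}^2+H_{aa'}^2).$$
Hence
$$\|H\|_F^2\ge\frac{T}{18\ell^3}|\Phi|^2, \tag{4}$$
and (2) follows.

## B The Union of Two Jump Sets

The jump sets of two posterior draws are each distributed as under the prior, but they are dependent. We therefore need a property of single sets that controls their union.

Let $M$ be symmetric with $\|M\|\le1$. Let $R$ be $M$ with its diagonal, and all entries exceeding $\theta$ in absolute value, replaced by zero. In each row of $M$ the large entries have absolute sum at most $1/\theta$. Hence $\|R\|\le2/\theta$.

Call a set $V$ *thin* if $\sum_{k\in V}R_{ak}^2\le8\theta^2L$ for all $a$. Call a set $S$ *good for $M$* if the following hold.

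- **(G1)** $\sum_{k\in S}\min(M_{ak}^2,\theta^2)\le3\theta^2L$ for all $a$.
- **(G2)** No set of size $b$ that is connected in the graph $\{|M_{ak}|>\theta/2\}$ has $b/2$ or more elements in $S$.
- **(G3)** For every thin $V$ of size $v$ and every integer $u$ with $1\le v\le u\le n$, fewer than $\gamma^2u/36$ elements $a\in S$ satisfy $|(R1_V)_a|\ge\frac\gamma2\sqrt{v/u}$.

**Lemma 4.** *If $S$ contains each index independently with probability at most $\theta^7$, then $S$ is good outside a rare event.*

*Proof.* Divide the sum in (G1) by $\theta^2$. Its terms are independent and lie in $[0,1]$, and its mean is at most 1. Its exponential therefore has mean at most $e^2$. So (G1) fails with probability at most $ne^{2-3L}$.

The graph in (G2) has degree at most $4/\theta^2$. By (F4), the failure probability is at most
$$n(4e\theta^{-2})^b\,2^b\,\theta^{7b/2}\le n\theta^b\le ne^{-L}.$$

For (G3) we use Maurey's sampling argument, as in [22]. Put
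$$t=\tfrac\gamma2\sqrt{v/u},\qquad k=\gamma^2u/36,\qquad \rho=\gamma^2/(72L).$$
A thin set satisfies $|R1_V|_\infty^2\le8\theta^2Lv$. A violation thus requires $u\ge\gamma^2/(32\theta^2L)$, which implies $k\ge L$.

Form $F$ by keeping each element of $V$ independently with probability $q=\min(1,\rho u/v)$. If $q<1$, Bernstein's inequality shows that, with probability at least $1-2ne^{-L}$,
$$|q^{-1}R1_F-R1_V|_\infty\le\frac{4\theta L}{\sqrt q}+\frac{\theta L}q\le\frac{5\theta L}\rho\sqrt{\frac vu}\le\frac t4 .$$
If $q=1$ the left side is zero. By Markov's inequality, some $F$ satisfies both this bound and $|F|\le2\rho u$.

The set $Z=\{a:|q^{-1}(R1_F)_a|\ge3t/4\}$ contains every index counted in (G3). On $Z$ we have $|(R1_V)_a|\ge t/2$, so
$$|Z|\le4\|R\|^2v/t^2\le64u/(\theta\gamma)^2 .$$
For given $u$ and $v$, the set $Z$ is determined by $F$. There are at most $(n+1)^{2\rho u}\le e^k$ choices of $F$. For each $Z$ that arises, Chernoff's bound gives
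$$\Pr(|S\cap Z|\ge k)\le(e\theta^7|Z|/k)^k\le e^{-3k}.$$
Summing over $u$, $v$ and $F$ gives at most $n^2e^{-2L}$. ∎

Given a partition of an index set into blocks, the *off-block part* of a matrix is obtained by zeroing its diagonal blocks. This operation at most doubles the operator norm.

**Lemma 5.** *Let $M,M'$ be symmetric with norms at most 1, and let $\|M-M'\|\le\theta/2$. Let $S$ be good for $M$ and $S'$ good for $M'$. Partition $D=S\cup S'$ into the components of the graph on $D$ with edges $\{\max(|M_{ak}|,|M'_{ak}|)>\theta\}$. Then each block has fewer than $b$ elements, hence at most $L$. The off-block part $O$ of the principal submatrix $M_D$ satisfies*
$$\|O\|\le1/(64\kappa L^2).$$

*Proof.* This graph is contained in the graph of (G2) for both $M$ and $M'$. A connected subset of $D$ of size $b$ would have at least half its elements in $S$ or in $S'$. This proves the first claim.

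Define $R'$ and $O'$ from $M'$. The matrices $R_D-O$ and $R'_D-O'$ are block diagonal with entries at most $\theta$, so their norms are at most $L\theta$. Also $\|O\|,\|O'\|\le2$ and $\|O-O'\|\le\theta$. Therefore
$$\|R_D\|,\|R'_D\|\le3,\qquad \|R_D-R'_D\|\le3L\theta\le\gamma .$$
Corresponding rows of $M$ and $M'$ differ by at most $\theta/2$ in Euclidean norm. By (G1), every subset of $S$ or of $S'$ is thin for both matrices.

Let each of $U,V$ be contained in $S$ or in $S'$, with sizes $u\ge v\ge1$. Suppose $U\subset S$. Separate the indices counted in (G3) from the others, and apply Cauchy–Schwarz to them. This gives
$$|1_U^TR1_V|\le u\cdot\frac\gamma2\sqrt{\frac vu}+\frac{\gamma\sqrt u}6\cdot3\sqrt v=\gamma\sqrt{uv}.$$
If $U\subset S'$, the same bound holds for $R'$. In all cases $|1_U^TR1_V|\le2\gamma\sqrt{uv}$.

We pass from indicators to general vectors as in [4]. A nonnegative vector $x$, with entries in decreasing order, equals $\sum_k(x_k-x_{k+1})1_{\{1,\dots,k\}}$. Moreover
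$$\sum_k(x_k-x_{k+1})\sqrt k=\sum_kx_k(\sqrt k-\sqrt{k-1})\le\sqrt L\,|x| .$$
Split a unit vector on $D$ into four parts, by sign and by membership of $S$. The norms of the parts sum to at most 2. It follows that $\|R_D\|\le(2\sqrt L)^2\cdot2\gamma=8L\gamma$. Thus $\|O\|\le9L\gamma\le1/(64\kappa L^2)$. ∎

## C Convergence of the Annealing and the Jump Sampler

The first lemma is a block form of the argument in [3]; see also [8].

**Lemma 6.** *Let $x\in\prod_{a\in D}\{\pm d_a\}$ have law proportional to $\exp(-\frac14x^TKx+w^Tx)$, for any vector $w$. Suppose $D$ is partitioned into blocks $B$ with $|d_B|^2\le\beta$, and the off-block part $O$ of $K$ satisfies $\|O\|\le1/(2\beta)$. Then*
$$\operatorname{Var}f\le2\sum_B\mathbb E\operatorname{Var}(f\mid x_{-B}).$$
*In particular $\operatorname{Cov}(x)\preceq2\beta I$ and $|\mathbb Ex|\le2\beta|w|$.*

*Proof.* Put $J=(\|O\|I-O)/2$, so that $0\preceq J\preceq I/(2\beta)$. Since $|x|$ is constant, $e^{-x^TOx/4}$ is proportional to $e^{x^TJx/2}$.

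Let $\zeta=J^{1/2}x+\mathcal N(0,I)$. Given $\zeta$, the blocks are independent, so $\operatorname{Cov}(x\mid\zeta)\preceq\beta I$. The negative log density of $\zeta$ has Hessian $I-J^{1/2}\operatorname{Cov}(x\mid\zeta)J^{1/2}\succeq I/2$. By (F1),
$$\operatorname{Var}\mathbb E[f\mid\zeta]\le2\,\mathbb E\big|J^{1/2}\operatorname{Cov}(x,f\mid\zeta)\big|^2\le\mathbb E\operatorname{Var}(f\mid\zeta).$$
Hence $\operatorname{Var}f\le2\,\mathbb E\operatorname{Var}(f\mid\zeta)$. Apply the Efron–Stein inequality given $\zeta$. Then drop $\zeta$ from the conditioning, which can only increase an expected conditional variance.

Taking $f$ linear gives the covariance bound. The mean is zero when $w=0$, and its derivative in $w$ is the covariance. ∎

**Lemma 7.** *Assume (A5). At each level of Algorithm 1, let $P$ be an average of conditional expectation operators under the posterior $\pi$. Suppose that for bounded $f$,*
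$$\operatorname{Var}_\pi f\le t_0\langle f,(I-P)f\rangle_\pi+\omega\,(\operatorname{osc}f)^2, \tag{5}$$
*where $t_0\ge1$ and $\omega$ depends on the data, with $\mathbb E\omega=O(ne^{-L})$. Suppose that the initial draw, and one step started from $\pi$, are implemented with expected total variation error at most $\delta_0$. Then the output has expected error*
$$O\big(k_*(\sqrt{ne^{-L}}+t_0L\delta_0)\big).$$

Here the error of a step is its total variation distance from $P$, averaged over a starting point drawn from $\pi$.

*Proof.* The mutual information between the unknowns and $y_{k_*}$ is at most
$$(\mathbb E|j|^2+n)/(2s_{k_*})\le ne^{-L}.$$
By Pinsker's inequality, $\pi_{k_*}$ is within $\sqrt{ne^{-L}}$ of the prior on average.

Next we compare consecutive levels. Put
$$\Sigma=\frac{C+s_kI}{1+s_k},\qquad u=\frac{y_{k+1}-j}{\sqrt{1+s_k}},\qquad R_0^2=9nL.$$
Then $\pi_k\propto e^\psi\pi_{k+1}$, where
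$$\psi=\log\varphi_\Sigma(u-\sqrt h\,w_k)-\log\varphi_{\Sigma+hI}(u).$$
If $|u|\le R_0$ and $|w_k|\le R_0$, then
$$|\psi|\le\tfrac12\big(n\kappa h+\kappa^2hR_0^2+3\kappa\sqrt h\,R_0^2\big)\le\tfrac14 .$$

Let $E$ be the set of unknowns with $|u|\le R_0$. Since $\pi_k$ is also the posterior given $(y_k,y_{k+1})$, both $\mathbb E\pi_k(E^c)$ and $\mathbb E\pi_{k+1}(E^c)$ equal $\Pr(|u|>R_0)=O(ne^{-L})$. Outside a rare event, $|w_k|\le R_0$ and $\pi_k(E)\ge1/2$. In that case the function $f=1_E\,d\pi_{k+1}/d\pi_k$ satisfies $0\le f\le2e^{1/2}\le4$.

Since $0\preceq P\preceq I$, inequality (5) gives
$$\operatorname{Var}(Pf)\le(1-1/t_0)\operatorname{Var}f+16\omega/t_0 .$$
The iterates also take values in $[0,4]$, so the same bound applies to each of them. After $\lceil t_0L\rceil$ steps the variance is at most $4e^{-L}+16\omega$. The chain started from $\pi_{k+1}$ therefore ends within $O(\pi_{k+1}(E^c)+\sqrt{e^{-L}+\omega})$ of $\pi_k$.

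Every iterate of $f\pi_k$ is at most $4\pi_k$. Inexact steps thus add at most $4\lceil t_0L\rceil\delta_0$ in expectation. Markov kernels do not increase total variation, so the errors of the levels add. ∎

We use repeatedly the following fact. A draw from the posterior, together with $y$, has the same joint law as the true unknowns together with $y$. Any property that rarely fails for the truth therefore rarely fails for each of two conditionally independent draws.

For two draws $j,j'$ with supports $S,S'$, write
$$D=S\cup S',\qquad x=j-j',\qquad d_a=|x_a|,\qquad m=y-\tfrac12(j+j').$$
The unordered pairs $\{j_a,j'_a\}$ determine $D$, $d$ and $m$. The residuals are $g=m-x/2$ and $g'=m+x/2$.

**Proposition 8.** *Assume (A5), and let $C\in\mathcal C$ be known. Algorithm 2 uses $Q^{O(1)}$ operations, and its expected total variation error is $O(k_*\sqrt{ne^{-L}})$.*

*Proof.* Let $W$ denote the unordered pairs. The product prior of $(j,j')$ is unchanged by exchanging $j_a$ and $j'_a$. Also
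$$g^TKg+g'^TKg'=2m^TKm+\tfrac12x^TKx .$$
Given $(y,W)$, the vector $x$ thus has law proportional to $e^{-x^TKx/4}$.

Outside a rare event, both supports are good for $K/\kappa$, and $|g|_\infty,|g'|_\infty\le2\sqrt L$. Then $|d|_\infty\le4\sqrt L$. By Lemma 5 with $M=M'=K/\kappa$, the hypotheses of Lemma 6 hold with $\beta=16L^2$ and with blocks from $\mathcal B$. Call $W$ regular when these hypotheses hold, and put $\omega=\Pr(W\text{ is not regular}\mid y)$.

Given $W$, the variables $f(j)$ and $f(j')$ have the same law. Conditionally on $y$, we obtain
$$\begin{aligned}\operatorname{Var}f=\tfrac12\mathbb E(f(j)-f(j'))^2&\le2\,\mathbb E\big[1_{\rm reg}\operatorname{Var}(f(j)\mid W)\big]+\omega(\operatorname{osc}f)^2\\&\le4\sum_{B\in\mathcal B}\mathbb E\operatorname{Var}(f\mid j_{-B})+\omega(\operatorname{osc}f)^2 .\end{aligned}$$
The last line uses Lemma 6 and then drops $W$ from the conditioning. This is (5) with $t_0=4|\mathcal B|$, so Lemma 7 applies with $\delta_0=0$.

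The graph defining $\mathcal B$ has degree at most $\theta^{-2}$. By (F4), $|\mathcal B|\le n\theta^{-3(b-1)}\le ne^{3L}$. The family can be listed by growing connected sets one vertex at a time. Each update involves at most $2^b\le2e^L$ normal laws. The cost is therefore $Q^{O(1)}$. ∎

## D The Unknown Covariance

Put $\xi=z-g$. In this appendix $H\in\mathcal H$ has $\|H\|_F=1$. For $\tilde C\in\mathcal C$ with inverse $\tilde K$, define
$$F_{\tilde C}(u)=|\tilde K^{1/2}H\tilde Ku|,\qquad \mathcal I_{\tilde C}=\operatorname{tr}(\tilde KH\tilde KH).$$
By (2), $(3\Lambda)^{-2}\le\mathcal I_{\tilde C}\le\kappa^2$. Note also that $\alpha r=O^*(\nu)$.

### D.1 Typical Draws

**Lemma 9.** *Outside a rare event, the support $S$ of $j$ is good for $K/\kappa$, $|g|_\infty\le2\sqrt L$, and $\|\hat C-C\|_F\le r$. Moreover, for all $H$ and all $\tilde C\in\mathcal C$ with $\|\tilde C-C\|_F\le4r$,*
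$$\begin{aligned}
F_{\tilde C}(g)^2&=\mathcal I_{\tilde C}+O^*(\nu),& F_{\tilde C}(\xi)^2&\le40\varepsilon\kappa L\,\mathcal I_{\tilde C}+O^*(\nu),\\
|(\tilde KH\tilde Kg)_S|^2&\le\varepsilon\kappa\,\mathcal I_{\tilde C}+O^*(\nu),& |(\tilde K-K)g|&=O^*(r).
\end{aligned}\tag{6}$$

We call $(C,j)$ *typical* for $y$ when all these conclusions hold.

*Proof.* Condition on $C$. The first two claims follow from Lemma 4 and the normal tail bound.

Given $g$ with $|g|_\infty\le2\sqrt L$, the $\xi_a$ are independent. They are centered because $P_aP_a^{-1}c=c$. Since $\|P_a^{-1}-I\|\le4\varepsilon$, we have $|\xi_a|\le6\sqrt L$ always, and $|\xi_a|\le8\varepsilon\sqrt L$ when $j_a=0$. Hence $\mathbb E[\xi_a^2\mid g]\le40\varepsilon L$. In the same way, the variables $\Psi_{aa}-g_a^2$ are conditionally independent, centered and $O(L)$.

*The pilot.* Let $H^\circ$ be the off-diagonal part of $H$. Then
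$$\langle H,\hat C-C\rangle=(g^THg-\operatorname{tr}HC)+2g^TH^\circ\xi+\xi^TH^\circ\xi+\sum_aH_{aa}(\Psi_{aa}-g_a^2).$$
With probability $1-O(e^{-L})$, (F2) bounds the first term and $|H^\circ g|^2$ by $O(\Lambda L)$. Given $g$ as above, Hoeffding's inequality and (F2) bound the other three terms by $O(\Lambda L^2)$, with the same probability. A union bound over an orthonormal basis of $\mathcal H$ gives $\|\hat C-C\|_F\le r$.

*The case $\tilde C=C$.* Put $\tilde H=K^{1/2}HK^{1/2}$ and $w=K^{1/2}g\sim\mathcal N(0,I)$. The first three quantities in (6) are
$$|\tilde Hw|^2,\qquad |\tilde HK^{1/2}\xi|^2,\qquad |(K^{1/2}\tilde Hw)_S|^2 .$$
Each has the form $|Xu|^2$, with $\|X\|\le\kappa^{3/2}\alpha$ and $\|X\|_F\le\kappa^{3/2}$. Apply (F2) with $t=3p+L$, conditioning on $g$ for the second quantity and on $S$ for the third. Each deviates from its conditional mean by $O^*(\nu)$.

Put $e_a=(K^{1/2}\tilde H^2K^{1/2})_{aa}$. Then $\sum_ae_a\le\kappa\mathcal I_C$ and $0\le e_a\le\kappa^3\alpha^2$. The three conditional means are
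$$\mathcal I_C,\qquad \sum_ae_a\,\mathbb E[\xi_a^2\mid g]\le40\varepsilon\kappa L\,\mathcal I_C,\qquad \sum_{a\in S}e_a .$$
The last has expectation at most $\varepsilon\kappa\mathcal I_C$. Since $\sum_ae_a^2\le\kappa^6\alpha^2$, Hoeffding's inequality bounds its deviation by $O^*(\nu)$, with failure probability $2e^{-t}$.

All these deviations are quadratic forms in $H$. The supremum of such a form on the unit sphere is at most twice its maximum on a $1/4$-net, which has at most $9^p$ points. The bounds therefore hold for all $H$ outside a rare event.

*General $\tilde C$.* Let $u$ be $g$ or $\xi$. The bounds just proved give $|H'Ku|=O^*(\|H'\|_F)$ for all $H'\in\mathcal H$. Since $C-\tilde C\in\mathcal H$,
$$|(\tilde K-K)u|=|\tilde K(C-\tilde C)Ku|=O^*(r).$$
Hence $|H(\tilde K-K)u|=O^*(\alpha r)=O^*(\nu)$. Also $\|\tilde K-K\|\le4\kappa^2\alpha r=O^*(\nu)$. Replacing $K$ by $\tilde K$ thus changes the first three quantities in (6), and $\mathcal I$, by $O^*(\nu)$. ∎

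### D.2 Two Posterior Draws

Let $(C,j)$ and $(C',j')$ be conditionally independent draws given $y$. Put $\bar C=(C+C')/2$ and $\Delta=(C-C')/2$. Let $W$ now consist of $\bar C$ and the unordered jump pairs, and let $E=\{\|\Delta\|_F\le r\}$. Define
$$C_\pm=\bar C\pm\Delta,\qquad K_\pm=C_\pm^{-1},\qquad G_\pm=K_\pm HK_\pm,\qquad F_\pm=F_{C_\pm},\qquad \mathcal I=\mathcal I_{\bar C}.$$

Given $y$, $W$ and $E$, the pair $(\Delta,x)$ has density proportional to
$$e^{-\mathcal V(C_+)-\mathcal V(C_-)+\mathcal L(\Delta,x)},\qquad \mathcal L=\log\varphi_{C_+}(m-x/2)+\log\varphi_{C_-}(m+x/2). \tag{7}$$
Here $x\in\prod_{a\in D}\{\pm d_a\}$, and $\Delta$ ranges over the convex set
$$\Omega=\{\Delta\in\mathcal H:\|\Delta\|_F\le r,\ \bar C\pm\Delta\in\mathcal C\}.$$
This law is invariant under $(\Delta,x)\mapsto(-\Delta,-x)$, which exchanges the two draws.

Call $W$ *regular* if the following hold for all $\Delta\in\Omega$ and all $H$.

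- **(R1)** The hypotheses of Lemma 6 hold for the matrix $(K_++K_-)_D/2$, with $\beta=16L^2$.
- **(R2)** $F_\pm(m)\ge0.99\sqrt{\mathcal I}$.
- **(R3)** $|(G_\pm m)_D|^2\le(O(\varepsilon\kappa^2L)+O^*(\nu))\,\mathcal I$.
- **(R4)** $|(K_+-K_-)m|=O^*(r)$.

The implied constants are those given by the next proof.

**Lemma 10.** *If both draws are typical, then $E$ holds and $W$ is regular.*

*Proof.* The pilot $\hat C$ and the vector $z$ depend only on $y$, so the two draws share them. Thus $\|C-C'\|_F\le2r$, and $E$ holds. For every $\Delta\in\Omega$, the matrices $C_\pm$ are within $2r$ of both $C$ and $C'$. Their inverses therefore differ from $K$ and $K'$ by $O^*(\nu)$ in operator norm.

We have $|d|_\infty\le4\sqrt L$. Lemma 5 applies to $K/\kappa$ and $K'/\kappa$. It bounds the off-block part in (R1) by $1/(64L^2)+O^*(\nu)\le1/(32L^2)$.

Since $g+\xi=g'+\xi'=z$,
$$m=g+\tfrac12(\xi-\xi')=g'-\tfrac12(\xi-\xi').$$
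Property (R2) follows from (6) and the triangle inequality for $F_\pm$.

For (R3), use the first expression for $m$ on $S$ and the second on $S'$. Then apply (6), together with $|G_\pm u|\le\sqrt\kappa F_\pm(u)$. Finally, (R4) follows from $m=(g+g')/2$ and the last bound in (6). ∎

The maximal correlation of two random variables is the supremum of the correlations between functions of them. It is the classical measure of convergence for a two-block Gibbs sampler [18].

**Lemma 11.** *If $W$ is regular, the squared maximal correlation of $\Delta$ and $x$ under (7) is at most $\eta/5$.*

*Proof.* Fix $\Delta\in\Omega$. As a function of $x$,
$$\mathcal L=\text{const}-\tfrac18x^T(K_++K_-)x+\tfrac12x^T(K_+-K_-)m .$$
By (R1), (R4) and Lemma 6, the conditional law of $x$ has covariance at most $2\beta I$. Its mean $\bar x$ satisfies $|\bar x|=O^*(r)$. In particular
$$F_\pm(\bar x)\le\kappa^{3/2}\alpha|\bar x|=O^*(\nu).$$

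*The second derivative.* Differentiating twice in the direction $H$ gives
$$\partial_H^2\mathcal L=\tfrac12\mathcal I_{C_+}+\tfrac12\mathcal I_{C_-}-F_+(m-x/2)^2-F_-(m+x/2)^2 .$$
The functions $F_\pm^2$ are convex. Jensen's inequality and (R2) yield
$$\mathbb E[\partial_H^2\mathcal L\mid\Delta]\le\mathcal I+O^*(\nu)-2\big(0.99\sqrt{\mathcal I}-O^*(\nu)\big)^2\le-0.95\,\mathcal I. \tag{8}$$

*The variance of the first derivative.* With $G=G_+-G_-$,
$$\partial_H\mathcal L=\text{const}-\tfrac12x^T(G_++G_-)m+\tfrac18x^TGx .$$
By (R3), the linear term has variance at most $(O(\varepsilon\kappa^2L^3)+O^*(\nu))\mathcal I$.

For the quadratic term, let $G^\circ$ be the off-block part of $G_D$. Given $x_{-B}$, the variable part of $x^TGx$ is $2x_B^T(G^\circ x)_B+x_B^TG_{BB}x_B$. Lemma 6 gives
$$\operatorname{Var}(x^TGx\mid\Delta)=O\big(\beta\,\mathbb E|G^\circ x|^2+\beta^2\|G\|_F^2\big)=O\big(\beta\|G\|^2|\bar x|^2+\beta^2\|G\|_F^2\big).$$
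Since $\|K_+-K_-\|=O^*(\nu)$, we have $\|G\|_F=O^*(\nu)$ and $\|G\|=O^*(\alpha\nu)$. Thus this variance is $O^*(\nu)$. By (3),
$$\operatorname{Var}(\partial_H\mathcal L\mid\Delta)\le\frac\eta{10}\,\mathcal I. \tag{9}$$

*Conclusion.* The second derivative of $\log\sum_xe^{\mathcal L}$ is the sum of the left sides of (8) and (9). It is at most $-0.85\,\mathcal I$. The prior factor in (7) is log-concave. Hence (F1) applies to the marginal law of $\Delta$, with the quadratic form $\mathcal I/2$.

Let $\psi$ be a function of $x$, and put $\phi(\Delta)=\mathbb E[\psi\mid\Delta]$. Then $\partial_H\phi=\operatorname{Cov}(\psi,\partial_H\mathcal L\mid\Delta)$. By (9),
$$(\partial_H\phi)^2\le\frac\eta{10}\,\mathcal I\operatorname{Var}(\psi\mid\Delta)\quad\text{for all }H.$$
Now (F1) gives $\operatorname{Var}\phi\le\frac\eta5\operatorname{Var}\psi$, which is the claim. ∎

Let $\omega(y)$ be the conditional probability that $E$ fails or that $W$ is not regular. By Lemmas 9 and 10, $\mathbb E\omega=O(ne^{-L})$.

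### D.3 Proof of Theorem 1

Work conditionally on $y$, and put $\phi=f(C)-f(C')$. Given $W$ and $E$, this is an odd function of $\Delta$, so it has mean zero. For regular $W$, Lemma 11 shows that under (7)
$$\mathbb E\phi^2\le(1-\eta/5)^{-1}\,\mathbb E\operatorname{Var}(\phi\mid x).$$

The pair $(W,x)$ determines $(j,j')$. Average over $W$, and reduce the conditioning to $(j,j')$. Given $(y,j,j')$, the matrices $C$ and $C'$ are independent. Hence
$$\begin{aligned}\operatorname{Var}(f\mid y)=\tfrac12\mathbb E[\phi^2\mid y]&\le\frac{\mathbb E[\operatorname{Var}(\phi\mid y,j,j')\mid y]}{2(1-\eta/5)}+\omega(\operatorname{osc}f)^2\\&=\frac{\mathbb E[\operatorname{Var}(f\mid y,j)\mid y]}{1-\eta/5}+\omega(\operatorname{osc}f)^2 .\end{aligned}$$

Since $j$ is independent of $(C,g)$, we have $\operatorname{Var}(f\mid y,j)=\operatorname{Var}(f\mid g)$. Also $(1-\eta/5)^{-1}\le1+\eta$, and $\mathbb E\omega\le\delta$ when $c_1$ is large. Taking expectations completes the proof. ∎

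### D.4 Proof of Theorem 2

*The exact kernel.* For regular $W$, consider the conditional expectations given $\Delta$ and given $x$ under (7). On centered functions they are orthogonal projections whose product has norm at most $1/2$, by Lemma 11. Their sum then has norm at most $3/2$. Thus, under (7),
$$\operatorname{Var}f\le2\big(\mathbb E\operatorname{Var}(f\mid\Delta)+\mathbb E\operatorname{Var}(f\mid x)\big).$$
Apply this to $f(C,j)$ and use the exchange symmetry, as in Proposition 8. Conditionally on $y$,
$$\operatorname{Var}f\le4\big(\mathbb E\operatorname{Var}(f\mid C)+\mathbb E\operatorname{Var}(f\mid j)\big)+\omega(\operatorname{osc}f)^2 .$$
This is (5), with $t_0=8$, for the exact two-block Gibbs kernel. By Section 3.1 it holds at every level.

*The jump step.* When the state is drawn from the posterior, $(C,y)$ has its law under the model. Proposition 8 bounds the expected error of this step by $O(k_*\sqrt{ne^{-L}})$.

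*The covariance step.* Suppose the current state $(C,j)$ is typical. The body used in Algorithm 3 lies within distance $4r$ of $C$. On this body, (6) gives
$$\partial_H^2\log\varphi_{\tilde C}(g)=\tfrac12\mathcal I_{\tilde C}-F_{\tilde C}(g)^2\le0 .$$
The target is therefore log-concave there. Its logarithm has oscillation $Q^{O(1)}$, by (A5), (2) and $|g|^2\le4nL$.

The body contains the copy of $\mathcal C$ shrunk toward $C$ by the factor $\min(1,r/(2\operatorname{diam}\mathcal C))$. By (A5) and (4), it thus contains a known ball whose radius is at least $Q^{-O(1)}$ times its diameter. So (F3) samples it within $e^{-L}$ in time $Q^{O(1)}$. The same fact provides the initial draw from the prior.

The conditional mass that is lost by restricting to this body has expectation at most $\Pr(\|C-\hat C\|_F>r)$. By Lemma 9, this and the probability of an atypical state are $O(ne^{-L})$.

Lemma 7 now bounds the total error by
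$$O\big(k_*^2L\sqrt{ne^{-L}}\big)=O\big(Q^7L^7e^{-L/2}\big).$$
This is at most $\delta$ when $c_1$ is large. There are $O(k_*L)$ steps, each of cost $Q^{O(1)}$. ∎

## E Proof of Corollary 3

For Theorem 1, the prior enters only at the end of Lemma 11. By (4), it adds at most $36\mu\ell^3/T\le0.1\,\mathcal I$ to the second derivative. The total remains below $-\mathcal I/2$, so the proof is unchanged.

For Theorem 2, we run the preceding arguments with $\delta$ replaced by a sufficiently high fixed power of $1/Q$. This multiplies $\log Q$ by a constant, which is absorbed by increasing $A$.

Let $\hat\Phi$ be the parameter corresponding to the computed pilot. By Lemma 9 and (4), outside a rare event,
$$|\hat\Phi-\Phi|\le r_1:=2r\sqrt{18\ell^3/T}.$$
Our assumption gives $\mu r_1^2L\le1/100$.

Consider an ideal experiment in which we also observe $w=\Phi+Z/\sqrt\mu$, with $Z\sim\mathcal N(0,I_p)$. Given $w$, the prior is log-concave. Its logarithm has oscillation $Q^{O(1)}$ outside a rare event. Theorem 2, applied conditionally on $w$, therefore samples $\pi(\cdot\mid y,w)$.

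The modified algorithm uses $w=\hat\Phi+Z/\sqrt\mu$ instead. Let $e(y,w)$ be any function with values in $[0,1]$. Cauchy–Schwarz, applied to the two normal laws of $w$, gives
$$\mathbb E_{\rm actual}\,e\le\Pr(|\hat\Phi-\Phi|>r_1)+e^{\mu r_1^2/2}\,(\mathbb E_{\rm ideal}\,e)^{1/2}. \tag{10}$$
The sampler for $\pi(\cdot\mid y,w)$ thus remains accurate.

It remains to remove the effect of $w$. Put
$$\chi(\Phi)=\tfrac\mu2\big(|\Phi-w|^2-|\hat\Phi-w|^2\big),$$
so that $\pi(\cdot\mid y,w)\propto e^{-\chi}\pi(\cdot\mid y)$. Keeping $w$ fixed, draw from $\pi(\cdot\mid y,w)$ and accept with probability $e^{\chi-1}1_{|\chi|\le1}$. An accepted draw has the law $\pi(\cdot\mid y)$ conditioned on $\{|\chi|\le1\}$.

In the two experiments, the true parameter satisfies
$$\chi(\Phi)=\pm\tfrac\mu2|\Phi-\hat\Phi|^2-\sqrt\mu\,Z^T(\Phi-\hat\Phi),$$
with $Z$ independent of $(\Phi,y)$. In both, $\{|\chi(\Phi)|>1\}$ is therefore rare.

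In the actual experiment, $w$ is independent of $\Phi$ given $y$. The conditioning thus changes $\pi(\cdot\mid y)$ by $O(ne^{-L})$ on average. In the ideal experiment, $\pi(|\chi|>1\mid y,w)$ has mean $O(ne^{-L})$. By (10), the actual acceptance probability is at least $e^{-2}/2$, except with probability $O(\sqrt{ne^{-L}})$. Hence $O(L)$ trials suffice, and the total error is at most $\delta$. ∎
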